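\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Property}
\newtheorem{cor}{Corollary}
\newtheorem{Lemme}{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Prediction of unseen species under a constraint of $k$-monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\tableofcontents

\paragraph{Abstract} In the mixed Poisson model of species sampling, $n$ species have been observed. One wants to predict how many new species a further effort $t\geq2$ times as large would reveal, with an error that is small compared with $nt$. Without a shape constraint, this can be done uniformly only for $t=o(\log n)$. We show that if the distribution of the observed abundances is $k$-monotone, where $k$ may depend on $n$, it can be done if and only if $t=o(\min\{k+\log n,\log^2n\})$. For $k\geq\log^2n$, and in particular under complete monotonicity, the normalized minimax squared error is $(n\log n)^{-(4/\pi)\arctan(1/\sqrt t)}$ up to absolute constants. A predictor built on the constrained least-squares estimator attains this rate within a factor $\log n$. If the constraint is placed on the density of the Poisson intensities instead, the range becomes $t=o(\min\{k,\log n\}\log n)$.

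\section{Introduction}

The problem of the unseen species goes back to Fisher, Corbet and Williams \cite{fisher} in 1943: given the abundances of the species in a sample, how many new species would a further sample, $t$ times as large, contain? Good and Toulmin \cite{good} solved it for $t\leq1$, and Efron and Thisted \cite{efron} proposed a way to go further. Orlitsky, Suresh and Wu \cite{osw} proved that, with no assumption on the population, a sample of size $n$ allows prediction with error $o(nt)$ exactly when $t=o(\log n)$. Polyanskiy and Wu \cite{pw} then showed that for fixed $t>1$ the normalized minimax squared error is $n^{-2/(1+t)}$, up to logarithmic factors. Longer ranges are known when the frequencies of the rare species are assumed to follow a power law (\cite{favaro}, \cite{eriksson}).

Shape constraints are a qualitative alternative to such assumptions. Durot et al.\ \cite{durot} estimated the number of species when the abundance distribution is convex. Giguelay \cite{giguelay} introduced the least-squares estimator of a $k$-monotone discrete probability, with ecology as one motivation. The $k$-monotone model was applied to species richness by Chee and Wang \cite{chee} and by Giguelay and Huet \cite{gh}, and the completely monotone model by Balabdaoui and Kulagina \cite{bk}. In sequencing, Daley and Smith \cite{daley} found empirically that rational approximations of the Good--Toulmin series extrapolate very far. To our knowledge, it was not known whether any of these constraints improves on the range $\log n$ or on the exponent $2/(1+t)$.

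In this article we answer that question for every $k$. We work in the mixed Poisson model with $t\geq2$, and $n$ denotes the number of observed species. Uniformly consistent prediction is possible if and only if $t$ is negligible compared with the following range.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Constraint & Range\\
\hline
none & $\log n$\\
$k$-monotone abundance distribution & $\min\{k+\log n,\ \log^2n\}$\\
$k$-monotone density of intensities, $k\geq1$ & $\min\{k\log n,\ \log^2n\}$\\
completely monotone abundance distribution & $\log^2n$\\
\hline
\end{tabular}
\end{center}
Under complete monotonicity we find the minimax risk itself, up to absolute constants. It is $(n\log n)^{-\omega(t)}$, where
\[
\omega(t)=\frac4\pi\arctan\frac1{\sqrt t}.
\]
For $t=10$ the exponent rises from $0.18$ to $0.39$, and for $t=100$ from $0.02$ to $0.13$. For $k$-monotone abundances and fixed $t$, the passage from one exponent to the other takes place at $k\asymp\log n$.

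Giguelay stressed that discrete $k$-monotonicity does not reduce to its continuous version. The table measures the difference: the discrete constraint adds $k$ to the range, whereas the continuous one multiplies the range by $k$.

The problem is one of analytic continuation of a generating function. We take this point of view, and the two-point method, from \cite{pw}. A deterministic extrapolation problem for completely monotone functions is studied in \cite{brown}. The main difficulty here is that, for finite $k$, the constraint does not enlarge the domain of analyticity. We deal with it in two steps. First, the target is exponentially close to a bounded functional of the spline coefficients (Property~\ref{trunc}). Second, one explicit sequence of weights reproduces this functional on all the splines at once (Lemma~\ref{weights}).

Section~\ref{s.model} describes the model and the spline decomposition. The minimax results are stated in Section~\ref{s.risk} and the estimators in Section~\ref{s.est}. Section~\ref{s.cont} treats the constraint on the intensities. After a short conclusion, all proofs are given in Section~\ref{s.proofs}.

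\section{Characterizing $k$-monotone abundance distributions}\label{s.model}

Throughout, $n\geq3$ and $t\geq2$. We write $L=\log n$, $\tau=1+t$ and $\omega=\omega(t)$, and we note that
\begin{equation}\label{omega}
t^{-1/2}\leq\omega\leq\tfrac4\pi\,t^{-1/2},\qquad 1\leq L\leq\log(nL)\leq2L.
\end{equation}
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the scalar product and the norm of $\ell^2(\N)$, and $\D$ for the disc $\{z:|1-z|<1\}$.

\subsection*{The sampling model}

Each species is sighted according to a Poisson process whose intensity $\lambda$ depends on the species. The intensities are described by a positive measure $\nu$ on $(0,\infty)$, possibly infinite, normalized by $\int(1-e^{-\lambda})\,d\nu=1$. For a species observed during the time interval $[0,1]$, the abundance minus one has distribution
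\begin{equation}\label{model}
p(i)=\int e^{-\lambda}\frac{\lambda^{i+1}}{(i+1)!}\,d\nu(\lambda),\qquad i\in\N.
\end{equation}
We observe $X_1,\dots,X_n$, i.i.d.\ with distribution $p$, and we denote their empirical distribution by $\tilde p$. The quantity to be estimated is
\[
g_t(p)=\frac1t\int e^{-\lambda}(1-e^{-t\lambda})\,d\nu(\lambda)\in[0,1].
\]

To interpret it, let the intensities be the points of a Poisson process with mean measure $\bar n\nu$. The number $n$ of observed species and the number $U$ of species first seen during $(1,1+t]$ are then independent Poisson variables, with means $\bar n$ and $\bar n\,t\,g_t(p)$. Hence $U/(nt)=g_t(p)+O_\P(\bar n^{-1/2})$, uniformly in $t$. The normalization by $nt$ is that of \cite{osw} and \cite{pw}, except that there $n$ counts individuals.

The function $w(s)=\int_{(s,\infty)}e^{s-\lambda}d\nu(\lambda)$ is a probability density on $(0,\infty)$. Its Laplace transform is
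\begin{equation}\label{Lambda}
\Lambda_p(z)=\int_0^\infty e^{-sz}w(s)\,ds=\int\frac{e^{-\lambda z}-e^{-\lambda}}{1-z}\,d\nu(\lambda),\qquad\Re z\geq0.
\end{equation}
Thus $|\Lambda_p|\leq1$, and
\[
\Lambda_p(z)=\sum_{i\geq0}p(i)(1-z)^i\quad\text{on }\overline\D,\qquad g_t(p)=\Lambda_p(\tau).
\]
In particular $g_t(p)$ is determined by $p$, and it is affine in $p$.

\subsection*{Definitions}

\begin{itemize}
\item Let $\Delta q(i)=q(i+1)-q(i)$. A probability $q$ on $\N$ is $k$-monotone if $(-\Delta)^kq\geq0$. The sets $\mathcal P^k$ of such probabilities decrease with $k$ (see \cite{giguelay}). Their intersection $\mathcal P^\infty$ is the set of completely monotone probabilities.
\item For $0\leq k\leq\infty$, $\M^k$ is the set of $p\in\mathcal P^k$ of the form (\ref{model}). Thus $\M^0$ is the unconstrained model.
\item The minimax risk over a set $\mathcal F\subset\M^0$ is
\[
R_{n,t}(\mathcal F)=\inf_{\hat g}\sup_{p\in\mathcal F}\E\big(\hat g(X_1,\dots,X_n)-g_t(p)\big)^2.
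\]
\end{itemize}

The measure $\nu$ with density $x(1+x)e^{-x\lambda}$ gives the geometric distribution with mean $1/x$, for which $\Lambda_p(z)=x/(x+z)$. Therefore $p\in\M^\infty$ whenever the density of $\nu$ is a mixture of exponentials. This covers the densities proportional to $\lambda^{a-1}e^{-b\lambda}$ with $-1<a\leq1$ and $b>0$. Among the resulting distributions are Fisher's logarithmic series and the negative binomial with shape at most one.

\subsection*{Decomposition on a spline basis}

For $1\leq k<\infty$ and $j\in\N$, let $m_j=\binom{j+k}k$. The spline $Q_j^k$ is the probability on $\{0,\dots,j\}$ given by
\begin{equation}\label{spline}
Q^k_j(i)=\frac1{m_j}\binom{j-i+k-1}{k-1}=k\int_0^1(1-b)^{k-1}\binom jib^i(1-b)^{j-i}\,db.
\end{equation}
Lef\`evre and Loisel \cite{lefevre} showed that every $q\in\mathcal P^k$ equals $\sum_j\pi_jQ_j^k$, where the weights $\pi_j=m_j(-\Delta)^kq(j)$ form a probability. We define
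\[
\gamma^k_t(q)=\sum_{j\geq0}\pi_jc_j,\qquad c_j=k\int_0^{1/\tau}(1-b)^{k-1}(1-b\tau)^j\,db\in[0,1].
\]
For $q\in\mathcal P^\infty$, Hausdorff's theorem gives a unique probability $\mu$ on $[0,1)$ such that $q(i)=\int(1-a)a^i\,d\mu(a)$. In this case we define
\[
\gamma_t^\infty(q)=\int\frac{1-a}{1+at}\,d\mu(a).
\]
These functionals make sense even if $q$ is not of the form (\ref{model}).

\begin{Prop}\label{trunc}
If $1\leq k\leq\infty$ and $p\in\M^k$, then $|g_t(p)-\gamma_t^k(p)|\leq e^{-k/\tau}$.
\end{Prop}

\section{Minimax risk on the set of $k$-monotone abundance distributions}\label{s.risk}

\subsection{The range of prediction}

The first theorem holds for all $n$, $k$ and $t$. Let
\[
\cE_k=\min\Big\{\frac{k+\log n}t,\ \frac{\log n}{\sqrt t}\Big\}.
\]

\begin{Theo}\label{range}
For all $n\geq3$, $t\geq2$ and $0\leq k\leq\infty$,
\[
c\,e^{-C\cE_k}\leq R_{n,t}(\M^k)\leq C\,e^{-c\cE_k}.
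\]
Consequently, when $k$ and $t\geq2$ depend on $n$, the minimax risk tends to zero if and only if $t=o(\min\{k+\log n,\log^2n\})$.
\end{Theo}

\subsection{Exact rates}

\begin{Theo}\label{exact}
\begin{enumerate}
\item For all $n\geq3$, $t\geq2$ and $\log^2n\leq k\leq\infty$,
\[
c\,(n\log n)^{-\omega(t)}\leq R_{n,t}(\M^k)\leq C\,(n\log n)^{-\omega(t)}.
\]
\item Let $t\geq2$ be fixed, let $k$ depend on $n$, and let $n\to\infty$. Then
\[
R_{n,t}(\M^k)=\begin{cases}n^{-2/(1+t)+o(1)}&\text{if }k/\log n\to0,\\ n^{-\omega(t)+o(1)}&\text{if }k/\log n\to\infty.\end{cases}
\]
\end{enumerate}
\end{Theo}

For $k=0$ these theorems give back, in our normalization, the range of \cite{osw} and the exponent of \cite{pw}. They show that convexity of the abundance distribution, or its $k$-monotonicity for any fixed $k$, improves neither.

The exponent has a geometric meaning. The generating function of a completely monotone probability is analytic outside $[1,\infty)$, and the data determine it approximately on the unit disc. The number $\omega(t)$ is the harmonic measure of the unit circle, seen from $-t$, in the complement of these two sets.

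\section{The estimators}\label{s.est}

\subsection{Constrained least-squares estimation}

For $1\leq k\leq\infty$, let
\[
\hat p=\operatorname{argmin}\big\{\|q-\tilde p\|_2,\ q\in\mathcal P^k\big\},\qquad\hat g_t=\gamma_t^k(\hat p).
\]
For finite $k\geq2$, $\hat p$ is the estimator of \cite{giguelay}, and the algorithm given there returns its spline weights. For least squares under complete monotonicity, see \cite{bf}. Once $k$ is chosen there is no tuning parameter, and one fit serves for all $t$.

\begin{Theo}\label{lse}
For all $n\geq3$, $t\geq2$, $1\leq k\leq\infty$ and $p\in\M^k$,
\[
\E\big(\hat g_t-g_t(p)\big)^2\leq C\inf_{0<\ell\leq\log n}e^{-\omega\ell+\ell^2/k}+Ce^{-2k/\tau}.
\]
This is at most $Ce^{-c\cE_k}$ if $k\geq\log n$, and at most $Cn^{-\omega(t)}$ if $k\geq\log^2n$.
\end{Theo}

If there are few extremely rare species, the same predictor estimates the total number of species.

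\begin{cor}\label{richness}
Consider $N\to\infty$ species with i.i.d.\ intensities such that $\E\lambda\leq\delta$ and $\P(\lambda\leq y)\leq Ay/\delta$ for all $y>0$. Here $A$ is fixed and $\delta=\delta_N\leq1$ is known. Assume that $p$ is completely monotone and that $\delta\log^2N\to\infty$. Then, with $k=\infty$ and $t=\delta^{-1/2}\log n$, the ratio $n(1+t\hat g_t)/N$ tends to $1$ in probability.
\end{cor}

The expected number of sampled individuals is at most $\delta N$, which may be barely larger than $N/\log^2N$. By comparison, estimating a support size when only a lower bound of order $1/N$ on the probabilities is assumed takes about $N/\log N$ individuals (\cite{valiant}, \cite{wy}).

\subsection{A linear estimator}

For $\ell>0$ we define
\[
T(u)=\cos\Big(\frac\ell\pi\log\frac{1+\sqrt u}{1-\sqrt u}\Big),\qquad
S(u)=\frac1{1+tu}\cdot\frac{(1+u)\,T(u)}{(1-1/t)\,T(-1/t)}.
\]
The function $T$ is even in $\sqrt u$, so it is analytic on $\mathbb C\setminus[1,\infty)$. The poles at $-1/t$ cancel in the difference
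\begin{equation}\label{alpha}
\frac1{1+tu}-S(u)=\sum_{j\geq0}\alpha_ju^j,\qquad|u|<1,
\end{equation}
which defines the weights $\alpha_j$. The first term alone would give the Good--Toulmin weights $(-t)^j$.

\begin{Theo}\label{linear}
Take $\ell=\log(n\log n)$, and let $\check g_t$ be the point of $[0,1]$ closest to $n^{-1}\sum_{i=1}^n\alpha_{X_i}$. For all $n\geq3$, $t\geq2$, $1\leq k\leq\infty$ and $p\in\M^k$,
\[
\E\big(\check g_t-g_t(p)\big)^2\leq Ce^{(\log n)^2/k}(n\log n)^{-\omega}+Ce^{-2k/\tau}.
\]
\end{Theo}

\subsection{The case of an unknown order}\label{s.adapt}

Let $k_n=\lceil L^2\rceil$. Let $\hat k$ be the largest $k\leq k_n$ for which some $q\in\M^k$ satisfies $\|q-\tilde p\|_2\leq n^{-1/4}$. Choose such a $q$ in $\M^{\hat k}$ and predict $g_t(q)$. If there is no such $k$, predict $0$. We prove the upper bound of Theorem~\ref{range} for this procedure, so that bound is attained without knowing $k$.

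\section{Constraint on the density of the intensities}\label{s.cont}

Following Williamson \cite{williamson}, we call a function $f$ on $(0,\infty)$ $k$-monotone if $f(\lambda)=\int(y-\lambda)_+^{k-1}d\mu(y)$ for some positive measure $\mu$. For $1\leq k<\infty$, let $\C^k$ be the set of distributions (\ref{model}) for which $\nu$ has a $k$-monotone density. These sets are convex and decrease with $k$. They contain all mixtures of geometric distributions with positive means. Let
\[
\cE^*_k=\frac{\log n}t+\sqrt{\frac{\min\{k,\log n\}\log n}t}.
\]

\begin{Theo}\label{cont}
For all $n\geq3$, $t\geq2$ and $1\leq k<\infty$,
\[
c\,e^{-C\cE^*_k}\leq R_{n,t}(\C^k)\leq C\,e^{-c\cE^*_k}.
\]
Consequently, the minimax risk tends to zero if and only if $t=o(\min\{k,\log n\}\log n)$.
\end{Theo}

Thus the full range $\log^2n$ requires $k$ of order $\log n$ for the intensities, but of order $\log^2n$ for the abundances.

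\section{Conclusion}

In the mixed Poisson model, $k$-monotonicity of high order extends the range of prediction from $\log n$ to $\log^2n$, and no order extends it further. The constrained least-squares estimator reaches the optimal range as soon as $k\geq\log n$. When $k/\log n$ tends to a positive constant, we obtain the exponent of the risk only up to a constant factor. Its exact value remains open.

\section{Proofs}\label{s.proofs}

\subsection{Notation and technical lemmas}

For an analytic function $F$, let
\[
\cD_kF(z)=\frac1{k!}\frac{d^k}{dz^k}\big(z^kF(z)\big).
\]
The coefficient of $u^{j+k}$ in $(1-u)^k\sum_ih(i)u^i$ is $\Delta^kh(j)$. Therefore, on $\D$,
\begin{equation}\label{Dk}
F(z)=\sum_ih(i)(1-z)^i\quad\Longrightarrow\quad\cD_kF(z)=\sum_jm_j(-\Delta)^kh(j)\,(1-z)^j.
\end{equation}

For $u\notin[1,\infty)$, let $\psi(u)\in[0,\pi)$ be the absolute value of the argument of $(1+\sqrt u)/(1-\sqrt u)$. Then
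\begin{equation}\label{T1}
|T(u)|\leq e^{\ell\psi(u)/\pi},\qquad\cos\psi(u)=\frac{1-|u|}{|1-u|}.
\end{equation}
The second formula is obtained by dividing the real part of this number by its modulus. It follows that $|T|\leq e^\ell$ everywhere, and $|T|\leq e^{\ell/2}$ for $|u|\leq1$. Since $T(-x)=\cosh(\frac{2\ell}\pi\arctan\sqrt x)$ for $x>0$, we also have
\begin{equation}\label{T2}
T(-1/t)\geq\tfrac12e^{\omega\ell/2},\qquad T(-t)\geq\tfrac12e^{\ell-\omega\ell/2}.
\end{equation}

The following lemmas are proved in Section~\ref{s.lemmas}. The first two give the upper bounds.

\begin{Lemme}\label{weights}
Let $\ell>0$ and let $\alpha$ be defined by (\ref{alpha}).
\begin{enumerate}
\item $\|\alpha\|_2\leq Ce^{(1-\omega)\ell/2}$ and $\sup_j|\alpha_j|\leq C\ell^{-1/2}e^{(1-\omega)\ell/2}$.
\item If $8\leq k\leq\infty$ and $q\in\mathcal P^k$, then
\[
|\langle\alpha,q\rangle-\gamma_t^k(q)|\leq Ce^{-\omega\ell/2+\ell^2/(\pi^2k)}+e^{-k/\tau}.
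\]
\end{enumerate}
\end{Lemme}

\begin{Lemme}\label{free}
For every $\ell>0$ there is a real sequence $\beta$ such that $\|\beta\|_2\leq2e^{\ell/2-\ell/\tau}$ and $|\langle\beta,p\rangle-g_t(p)|\leq e^{-\ell/\tau}$ for all $p\in\M^0$.
\end{Lemme}

The other three give the lower bounds.

\begin{Lemme}\label{twopoint}
Let $\mathcal F$ be one of the sets $\M^k$ or $\C^k$. Let $p_+,p_-\in\mathcal F$ and $H=\Lambda_{p_+}-\Lambda_{p_-}$. Assume that, for some $\ell\geq\log(nL)$,
\begin{equation}\label{small}
|H|\leq Ce^{-\ell/2}\quad\text{and}\quad|H'|\leq C\ell e^{-\ell/2}\quad\text{on }\D.
\end{equation}
Then $R_{n,t}(\mathcal F)\geq cH(\tau)^2$.
\end{Lemme}

\begin{Lemme}\label{pairinf}
For every $\ell\geq1$ there are two mixtures $p_\pm$ of geometric distributions with positive means such that $H=\Lambda_{p_+}-\Lambda_{p_-}$ satisfies (\ref{small}) and $H(\tau)\geq ce^{-\omega\ell/2}$.
\end{Lemme}

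\begin{Lemme}\label{pairk}
Let $0\leq k<\infty$, $\sigma\geq1$, $\ell\geq\max\{1,9k\}$ and $\Theta=1+(\ell+k)/\sigma$. There are $p_\pm\in\M^k$ such that $H=\Lambda_{p_+}-\Lambda_{p_-}$ satisfies (\ref{small}) and equals $c\,\Theta^{-3}G$, where
\[
G(z)=e^{-\ell/z}\Big(\frac z{1+z}\Big)^k\frac{(z/\sigma)^6}{(1+z/\sigma)^9}.
\]
\end{Lemme}

\subsection{Properties of the estimators}

\subsubsection{Proof of Property \ref{trunc}: the target in the spline basis}

For $k=\infty$, analytic continuation gives $\Lambda_p(z)=\int\frac{1-a}{1-a+az}\,d\mu(a)$ for $\Re z>0$. Hence $g_t(p)=\gamma_t^\infty(p)$.

Let $k$ be finite, and let $\mathcal L_k$ be the Laguerre polynomial of degree $k$. Rodrigues' formula states that the $k$th derivative of $x^ke^{-x}$ is $k!\,e^{-x}\mathcal L_k(x)$. Hence
\[
\cD_k\Lambda_p(y)=\int_0^\infty e^{-sy}\mathcal L_k(sy)\,w(s)\,ds,\qquad y>0.
\]
Since $|\mathcal L_k(x)|\leq e^{x/2}$ for $x\geq0$ (\cite{szego}, (7.21.3)), we get $|\cD_k\Lambda_p|\leq1$ on $(0,\infty)$.

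Taylor's formula for $x^ke^{-x}$ at $0$ reads
\[
e^{-x}=k\int_0^1(1-b)^{k-1}e^{-bx}\mathcal L_k(bx)\,db.
\]
We take $x=s\tau$ and integrate against $w$:
\[
g_t(p)=k\int_0^1(1-b)^{k-1}\,\cD_k\Lambda_p(b\tau)\,db.
\]
By (\ref{Dk}), the integral over $(0,1/\tau)$ equals $\gamma_t^k(p)$. The remaining part is at most $(1-1/\tau)^k\leq e^{-k/\tau}$ in absolute value.

\subsubsection{Proof of Theorem \ref{lse}: the least-squares predictor}

We first check that $\hat p$ exists. The nonnegative $k$-monotone sequences of mass at most one form a closed convex subset of $\ell^2(\N)$. Let $\hat p$ be the projection of $\tilde p$ on this set. If its mass were less than one, we could add to it a small multiple of $(a^i)_{i\geq0}$, for any $a\in(0,1)$. This would give $\sum_i(\hat p(i)-\tilde p(i))a^i\geq0$, which is false for $a$ close to $1$. Hence $\hat p\in\mathcal P^k$. As in Theorem 3 of \cite{giguelay}, the projection property gives $\|\hat p-p\|_2\leq\|\tilde p-p\|_2$. Moreover $\E\|\tilde p-p\|_2^2\leq1/n$.

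For $k<8$ the main inequality is trivial, because the error is at most $1$ and $e^{-2k/\tau}\geq c$. Let $k\geq8$. We apply Lemma~\ref{weights} to $\hat p$ and to $p$, and then Property~\ref{trunc}:
\[
|\hat g_t-g_t(p)|\leq Ce^{(1-\omega)\ell/2}\|\hat p-p\|_2+Ce^{-\omega\ell/2+\ell^2/(\pi^2k)}+3e^{-k/\tau}.
\]
For $\ell\leq L$, the first term has mean square at most $Ce^{-\omega\ell}$. This proves the inequality.

If $k\geq L$, we take $\ell=\min\{L,\omega k/2\}$. By (\ref{omega}),
\[
\omega\ell-\ell^2/k\geq\omega\ell/2\geq\tfrac14\min\{L/\sqrt t,\ k/t\}\geq\cE_k/8,
\]
and $2k/\tau\geq\cE_k/2$.

If $k\geq L^2$, we take $\ell=L$ and use the inequality
\begin{equation}\label{largek}
e^{-2k/\tau}\leq C(nL)^{-\omega}\qquad(k\geq L^2).
\end{equation}
It holds because, with $x=L/\sqrt t$, we have $\omega\log(nL)-2k/\tau\leq\frac8\pi x-x^2\leq C$.

\subsubsection{Proof of Corollary \ref{richness}: the number of species}

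Let $d=\E(1-e^{-\lambda})$. We have $d\leq\delta$. Since $\P(\lambda>\delta/2A)\geq1/2$, the ratio $d/\delta$ is also bounded away from zero. The variable $n$ is binomial with parameters $N$ and $d$. Hence, in probability, $n/(Nd)\to1$, $\log n/\log N\to1$, and $x:=\delta t=\sqrt\delta\log n\to\infty$.

We now condition on $n$. We have
\[
d\,(1+tg_t(p))=1-\E e^{-\tau\lambda},\qquad\E e^{-\tau\lambda}\leq\frac A{\delta\tau}\leq\frac Ax.
\]
By Theorem~\ref{lse} and (\ref{omega}), the root mean square of $d\,t\,(\hat g_t-g_t(p))$ is at most $Cxe^{-L/(2\sqrt t)}=Cxe^{-\sqrt x/2}$. Both errors tend to zero.

\subsubsection{Proof of Theorem \ref{linear}: the linear estimator}

Again the case $k<8$ is trivial. For $k\geq8$, Lemma~\ref{weights} and Property~\ref{trunc} bound the squared bias of $\langle\alpha,\tilde p\rangle$ by
\[
Ce^{-\omega\ell+2\ell^2/(\pi^2k)}+Ce^{-2k/\tau},
\]
and $2\ell^2/\pi^2\leq L^2$. The variance is at most
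\[
n^{-1}\sup_j\alpha_j^2\leq\frac{Ce^{(1-\omega)\ell}}{n\ell}\leq Ce^{-\omega\ell}.
\]
Projecting on $[0,1]$ does not increase the error.

\subsection{The minimax risks}

\subsubsection{Proof of Theorem \ref{range}: the range of prediction}

\paragraph{Upper bound.} We claim that
\begin{equation}\label{modulus}
p,q\in\M^k,\quad\|p-q\|_2\leq2n^{-1/4}\quad\Longrightarrow\quad|g_t(p)-g_t(q)|\leq Ce^{-c\cE_k}.
\end{equation}
Lemma~\ref{free} with $\ell=L/2$ bounds the difference by $Ce^{-L/(2\tau)}$. This proves the claim when $k\leq8L$.

For $k>8L$, we use Lemma~\ref{weights} with $\ell=\min\{L/2,\omega k\}$, together with Property~\ref{trunc}. The difference is at most $Ce^{-\omega\ell/4}+4e^{-k/\tau}$. By (\ref{omega}), $\omega\ell\geq\frac12\min\{L/\sqrt t,k/t\}$, and (\ref{modulus}) follows.

Consider now the procedure of Section~\ref{s.adapt}. Let $p\in\M^k$ and $k'=\min\{k,k_n\}$. By Markov's inequality, $\|\tilde p-p\|_2\leq n^{-1/4}$ with probability at least $1-n^{-1/2}$. On this event $\hat k\geq k'$, so (\ref{modulus}) applies with $k'$. The risk is therefore at most $Ce^{-c\cE_{k'}}+n^{-1/2}$.

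If $k>k_n$, then $\cE_{k'}=\cE_k=L/\sqrt t$ for $t\leq L^2$, and $\cE_k\leq1$ for $t>L^2$. Hence $\cE_{k'}\geq\cE_k-1$ in all cases. Since $\cE_k\leq L$, the upper bound follows.

\paragraph{Lower bound.} Lemmas \ref{twopoint} and \ref{pairinf} with $\ell=\log(nL)$ give
\begin{equation}\label{low1}
R_{n,t}(\mathcal F)\geq c\,(nL)^{-\omega}\geq c\,e^{-CL/\sqrt t}
\end{equation}
for each of the sets $\mathcal F=\M^k$ and $\mathcal F=\C^k$.

For finite $k$, we also use Lemma~\ref{pairk} with $\sigma=\tau$ and $\ell=\log(nL)+9k$. Since $G(\tau)\geq2^{-9}e^{-(\ell+k)/\tau}$, Lemma~\ref{twopoint} gives
\begin{equation}\label{low2}
R_{n,t}(\M^k)\geq c\,\Theta^{-6}e^{-2\Theta},\qquad\Theta=1+\frac{\log(nL)+10k}\tau.
\end{equation}
This is at least $ce^{-C(k+L)/t}$. The larger of the bounds (\ref{low1}) and (\ref{low2}) is at least $ce^{-C\cE_k}$.

Finally, $\cE_k\to\infty$ if and only if $t=o(k+L)$ and $t=o(L^2)$.

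\subsubsection{Proof of Theorem \ref{exact}: exact rates}

The first part follows from (\ref{low1}), Theorem~\ref{linear} and (\ref{largek}).

If $t$ is fixed and $k/L\to\infty$, then $e^{L^2/k}=n^{o(1)}$ and $e^{-2k/\tau}$ decreases faster than any power of $n$. So (\ref{low1}) and Theorem~\ref{linear} give the rate $n^{-\omega+o(1)}$.

If $k/L\to0$, then (\ref{low2}) gives the lower bound $n^{-2/\tau+o(1)}$. Lemma~\ref{free} with $\ell=L$ shows that $\langle\beta,\tilde p\rangle$ has risk at most $5n^{-2/\tau}$ on $\M^0$.

\subsubsection{Proof of Theorem \ref{cont}: the constraint on the intensities}

Let $B_m$ have density $m(1-b)^{m-1}$ on $(0,1)$. A probability density is $m$-monotone exactly when it is the density of $B_mY$, for some $Y>0$ independent of $B_m$.

\paragraph{Upper bound.} We use the procedure of Section~\ref{s.adapt} with the sets $\C^k$. We have $\cE_k^*\leq2L$, and $\cE^*_k$ is constant for $k\geq k_n$. So it is enough to prove (\ref{modulus}) with $\C^k$ and $\cE_k^*$ in place of $\M^k$ and $\cE_k$.

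Let $m=\min\{k,\lceil L/12\rceil\}$. If $\nu$ has a $k$-monotone density $f$, then $w(s)=\int_0^\infty e^{-x}f(s+x)\,dx$ is $m$-monotone. Hence, for some $Y>0$,
\[
z^m\Lambda_p(z)=m\int_0^z(z-y)^{m-1}\,\E e^{-yY}\,dy.
\]
It follows that $\cD_m\Lambda_p(z)=\E e^{-zY}$, which is bounded by $1$ on the whole half-plane $\Re z>0$.

Let $p,q\in\C^k$ with $\|p-q\|_2\leq2n^{-1/4}$, and let $H=\Lambda_p-\Lambda_q$. The Cauchy--Schwarz inequality gives $|H(z)|\leq4n^{-1/4}$ for $|1-z|\leq3/4$. Cauchy's estimates on circles of radius $1/2$ then give, for $|1-z|\leq1/4$,
\begin{equation}\label{derivs}
\sum_{r=0}^m\frac1{r!}\Big|\frac{d^r}{dz^r}\big(z^mH(z)\big)\Big|\leq C\,4^mn^{-1/4}\leq Cn^{-1/8}.
\end{equation}

In the variable $\xi=(z-1)/(z+1)$, the function $\cD_mH$ is bounded by $2$ for $|\xi|<1$, and by $Cn^{-1/8}$ for $|\xi|\leq1/9$. Since $\log\frac{y+1}{y-1}\geq2/y$, Hadamard's three-circles theorem gives $|\cD_mH(y)|\leq Ce^{-cL/y}$ for $y\geq1$.

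We expand $z^mH(z)$ at $z=1$ by Taylor's formula, evaluate at $\tau$, and divide by $\tau^m$. Using (\ref{derivs}) for the polynomial part, we get
\begin{align*}
|H(\tau)|&\leq Cn^{-1/8}+\frac m\tau\int_1^\tau(1-y/\tau)^{m-1}|\cD_mH(y)|\,dy\\
&\leq Cn^{-1/8}+C\,\E e^{-x/B_m},\qquad x=cL/\tau.
\end{align*}
The expectation is at most $e^{-x}$. It is also at most $e^{-mb}+e^{-x/b}$ for every $b>0$, and hence at most $2e^{-\sqrt{mx}}$. Thus $|H(\tau)|\leq Ce^{-c\cE_k^*}$.

\paragraph{Lower bound.} For $k\geq L$ the bound follows from (\ref{low1}). For $k<L$, set
\[
m=k+1,\qquad\ell=\log(nL),\qquad b=\min\Big\{\frac12,\ \frac1m+\sqrt{\frac\ell{m\tau}}\Big\},\qquad\sigma=b\tau.
\]
Then $\sigma\geq1$ and $mb\geq1$. Both $mb$ and $\ell/\sigma$ are at most $C(1+\cE^*_k)$.

We apply Lemma~\ref{pairk} with order $0$ and these values of $\ell$ and $\sigma$. By (\ref{Lambda}), it provides positive variables $Y_\pm$ whose Laplace transforms differ by $H=c\,\Theta^{-3}G$, where $\Theta=1+\ell/\sigma$.

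Let $w_\pm$ be the density of $B_mY_\pm$. It is $(k+1)$-monotone, so $f_\pm=w_\pm-w_\pm'$ is $k$-monotone, and $w_\pm(s)=\int_s^\infty e^{s-\lambda}f_\pm(\lambda)\,d\lambda$. The densities $f_\pm$ therefore define two elements of $\C^k$. Their transforms differ by $H^*(z)=\E H(B_mz)$.

If $z\in\D$ then $B_mz\in\D$, so $H^*$ satisfies (\ref{small}). Since $H\geq0$ on $(0,\infty)$,
\[
H^*(\tau)\geq c\,\Theta^{-3}e^{-2\ell/\sigma}\,\P(b/2\leq B_m\leq b)\geq c\,\Theta^{-3}e^{-2\ell/\sigma-2mb}\geq c\,e^{-C\cE_k^*}.
\]
Lemma~\ref{twopoint} concludes the proof.

\subsection{Proofs of the technical lemmas}\label{s.lemmas}

\subsubsection{Proof of Lemma \ref{weights}}

By (\ref{T2}) and $t\geq2$,
\begin{equation}\label{Sbound}
|S(u)|\leq8e^{-\omega\ell/2}\frac{|T(u)|}{|1+tu|}\qquad\text{for }|u|\leq1,\ u\neq1.
\end{equation}

\paragraph{Size of the weights.} The function (\ref{alpha}) is bounded on the unit disc, and continuous up to the boundary except at $1$. On the unit circle, $1/(1+tu)$ has only negative Fourier frequencies. Hence
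\[
\alpha_j=-\frac1{2\pi}\int_0^{2\pi}S(e^{\ii\phi})e^{-\ii j\phi}\,d\phi.
\]
Bessel's inequality and (\ref{Sbound}) give the bound on $\|\alpha\|_2$.

For the uniform bound we use van der Corput's lemma (\cite{stein}, Chapter VIII, \S1.2). It states that if a smooth real phase $\vartheta$ satisfies $|\vartheta''|\geq M$ on an interval, then on that interval
\[
\Big|\int e^{\ii\vartheta}\chi\Big|\leq CM^{-1/2}\Big(\sup|\chi|+\int|\chi'|\Big).
\]
With $\xi(\phi)=\log\cot(\phi/4)$, we have
\[
T(e^{\ii\phi})=\frac12\sum_\pm e^{\mp\ell/2}e^{\pm\ii\ell\xi(\phi)/\pi},\qquad
|\xi''(\phi)|=\frac{|\cos(\phi/2)|}{4\sin^2(\phi/2)}\geq\frac{|\phi-\pi|}{4\pi}.
\]
The amplitude $\chi(\phi)=(1+e^{\ii\phi})/(1+te^{\ii\phi})$ vanishes at $\pi$, and $|\chi'|\leq1$.

We split $(0,2\pi)$ into the intervals where $d\leq|\phi-\pi|<2d$, for $d=\pi/2,\pi/4,\dots$. On each of them, the integral of $\chi(\phi)e^{\ii(\pm\ell\xi(\phi)/\pi-j\phi)}$ is at most $Cd(\ell d)^{-1/2}$ in modulus. The sum over $d$ is at most $C\ell^{-1/2}$. With (\ref{T2}), this proves the first part.

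\paragraph{Bias for $k=\infty$.} If $q(i)=(1-a)a^i$, then $\langle\alpha,q\rangle-\gamma_t^\infty(q)=-(1-a)S(a)$. Since $|T|\leq1$ on $[0,1)$, the result follows from (\ref{Sbound}) by integrating over $a$.

\paragraph{Bias for finite $k$: a contour integral.} Since $\alpha$ is bounded, it is enough to treat $q=Q_j^k$. Let
\[
K(u)=\frac{u^{-j-1}(1-u)^{-k}}{m_j}.
\]
On any circle $|u|=r<1$ we have $Q_j^k(i)=\frac1{2\pi\ii}\oint u^iK(u)\,du$ for all $i\in\N$. For $r\neq1/t$, it follows that
\begin{equation}\label{contour}
\langle\alpha,Q_j^k\rangle=\frac1{2\pi\ii}\oint\frac{K(u)}{1+tu}\,du-\frac1{2\pi\ii}\oint S(u)K(u)\,du.
\end{equation}
We take $r=J/(J+k)$, where $J\in\{j+1,j+2\}$ is chosen so that $r$ is as far as possible from $1/t$.

Suppose that $r<1/t$. By (\ref{spline}), the first term of (\ref{contour}) is
\[
\sum_iQ_j^k(i)(-t)^i=k\int_0^1(1-b)^{k-1}(1-b\tau)^j\,db=c_j+\rho_j,
\]
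where the integral over $(1/\tau,1)$ gives $\rho_j=(-t)^j(1-1/\tau)^k/m_j$. For $j\geq1$ we have $t^j\leq r^{-j}\leq((j+k)/j)^j\leq m_j$. Hence $|\rho_j|\leq e^{-k/\tau}$, and this also holds for $j=0$.

If $r>1/t$, we must add the residue at $-1/t$, which equals $-\rho_j$. The first term is then exactly $c_j$.

In both cases the first term is within $e^{-k/\tau}$ of $c_j=\gamma_t^k(Q_j^k)$.

\paragraph{Bias for finite $k$: the second term.} Write $u=re^{\ii\phi}$ and $\psi=\psi(u)$. By (\ref{T1}),
\[
|1-u|^{-k}=(1-r)^{-k}\cos^k\psi.
\]
So the same angle $\psi$ controls both the decay of $K$ and the growth of $T$. By (\ref{Sbound}), the second term of (\ref{contour}) is at most
\begin{equation}\label{three}
\frac{Ce^{-\omega\ell/2}}{m_jr^j(1-r)^k}\int_{-\pi}^\pi\Big(e^{\ell\psi/\pi}\cos^{k/2}\psi\Big)\,\frac{\cos^{k/4}\psi}{|1+tu|}\,\cos^{k/4}\psi\,d\phi.
\end{equation}
We bound the three factors of the integrand, and then the denominator.

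\begin{enumerate}
\item Since $\cos\psi\leq e^{-\psi^2/2}$ on $[0,\pi/2]$, the first factor is at most $e^{\ell^2/(\pi^2k)}$.

\item The second factor is at most $C$. This is clear if $\Re u\geq0$. If $\Re u<0$, then $\cos\psi\leq1-r$, and the factor is at most $e^{-kr/4}/|1-tr|$. So it is enough to show that
\[
|1-tr|^{-1}\leq2+64kr.
\]
Suppose that $|1-tr|<1/2$. Then $t>1/(2r)$ and $r<3/4$, so $j+k+2\leq4k$. The two candidate radii differ by $k/((j+k+1)(j+k+2))\geq1/(16k)$. Hence $|r-1/t|\geq1/(32k)$, and $|1-tr|\geq1/(64kr)$.

\item Since $k\geq8$, Bernoulli's inequality gives
\[
\cos^{k/4}\psi=\Big(1+\frac{4r\sin^2(\phi/2)}{(1-r)^2}\Big)^{-k/8}\leq\Big(1+\frac{kr\phi^2}{2\pi^2}\Big)^{-1}.
\]
The integral of the third factor is therefore at most $C/\sqrt{kr}$.

\item Stirling's formula gives
\[
m_Jr^J(1-r)^k\geq c\sqrt{\frac{J+k}{Jk}}=\frac c{\sqrt{kr}}.
\]
The ratio $rm_i/m_{i-1}=r(i+k)/i$ equals $1$ for $i=J$, and is at most $2$ for $i=J-1\geq1$. Hence $m_jr^j(1-r)^k\geq c/\sqrt{kr}$ as well.
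\end{enumerate}
Thus (\ref{three}) is at most $Ce^{-\omega\ell/2+\ell^2/(\pi^2k)}$, uniformly in $j$. The lemma is proved.

\subsubsection{Proof of Lemma \ref{free}}

This lemma is an explicit form of the upper bound of \cite{pw}, obtained with a Carleman-type kernel. Let
\[
F(z)=\frac{2\tau\,e^{\ell/z-\ell/\tau}}{z^2-\tau^2},\qquad\Omega=\{z:0<\Re(1/z)<1/2\}.
\]
The set $\Omega$ is the right half-plane with $\overline\D$ removed. On $\Omega$, the function $\Lambda_pF$ is bounded near $0$ and is $O(|z|^{-2})$ at infinity. Its only pole is $\tau$, with residue $g_t(p)$. Hence $g_t(p)=\frac1{2\pi\ii}\int_{\partial\Omega}\Lambda_pF\,dz$.

The imaginary axis contributes at most
\[
\frac{e^{-\ell/\tau}}{2\pi}\int_{-\infty}^\infty\frac{2\tau\,dy}{y^2+\tau^2}=e^{-\ell/\tau}.
\]
The circle $\partial\D$, oriented clockwise, contributes $\langle\beta,p\rangle$, where $\beta_j=\frac1{2\pi\ii}\int_{\partial\D}(1-z)^jF(z)\,dz$. These numbers are real by symmetry. They are Fourier coefficients of a function whose modulus is at most $\frac{2\tau}{\tau^2-4}e^{\ell/2-\ell/\tau}$. Since $\tau\geq3$, Bessel's inequality gives the bound on $\|\beta\|_2$.

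\subsubsection{Proof of Lemma \ref{twopoint}}

For $M\geq2$, let
\begin{equation}\label{base}
v_M(i)=\int_0^1(1-a)a^i\,Ma^{M-1}da=\frac M{(M+i)(M+i+1)}.
\end{equation}
This mixture of geometric distributions belongs to $\mathcal F$. Take $M=\ell+1$ and $q_\pm=(p_\pm+v_M)/2$. Then $q_\pm\in\mathcal F$ and $g_t(q_+)-g_t(q_-)=H(\tau)/2$.

Let $h=p_+-p_-$. By Parseval's identity and (\ref{small}), $\sum h(i)^2\leq Ce^{-\ell}$ and $\sum i^2h(i)^2\leq C\ell^2e^{-\ell}$. Therefore
\[
\chi^2(q_+\|q_-)\leq\sum_i\frac{h(i)^2}{v_M(i)}\leq C\ell e^{-\ell}\leq\frac Cn.
\]
The $\chi^2$-divergence $\chi_n^2$ between the laws of the two $n$-samples is thus at most $e^C-1$. The two-point inequality (\cite{pw}, Section 2) bounds the minimax risk from below by
\[
\frac{(g_t(q_+)-g_t(q_-))^2}{\big(1+\sqrt{1+\chi_n^2}\big)^2}\geq cH(\tau)^2.
\]

\subsubsection{Proof of Lemma \ref{pairinf}}

The function $T$ that gave the estimator also gives the least favourable pair. On $\mathbb C\setminus(-\infty,0]$, let
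\[
H(z)=e^{-\ell}\,T(1-z)\,V(z/\tau),\qquad V(\zeta)=\frac\zeta{(1+\sqrt\zeta)^6}.
\]
Since $\Re\sqrt\zeta\geq0$, we have $|V(\zeta)|\leq|\zeta|(1+|\zeta|)^{-3}$ and $|V'|\leq C$. By (\ref{T1}), $|H(z)|\leq|V(z/\tau)|$.

The function $H$ is real on $(0,\infty)$ and has continuous boundary values on both sides of the negative axis. Cauchy's formula on a keyhole contour gives
\[
H(z)=\int_0^\infty\frac x{x+z}\,d\mu(x),\qquad d\mu(x)=-\frac{\Im H(-x+\ii0)}{\pi x}\,dx.
\]
The total variation of $\mu$ is at most $\frac1\pi\int_0^\infty(1+\zeta)^{-3}d\zeta<1$. Letting $z\downarrow0$ shows that its total mass is zero.

We add the same multiple of a point mass at $x=1$ to the positive and negative parts of $\mu$, so that both become probabilities. Mixing the geometric distributions with mean $1/x$ according to these two probabilities gives $p_\pm$, with $\Lambda_{p_+}-\Lambda_{p_-}=H$. By (\ref{T2}), $H(\tau)\geq e^{-\omega\ell/2}/128$.

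It remains to check (\ref{small}). On $\D$ we have $|H|\leq e^{-\ell/2}$. For $|u|<1$, differentiation gives
\[
|T'(u)|\leq\frac{\ell\,e^{\ell/2}}{\pi\,|u|^{1/2}\,|1-u|}.
\]
Since $|V(z/\tau)|\leq|z|$, we get $|H'(z)|\leq C\ell e^{-\ell/2}$ for $1/2\leq|1-z|<1$. The maximum principle extends this bound to $\D$.

\subsubsection{Proof of Lemma \ref{pairk}}

On $\D$ we have $\Re(1/z)>1/2$. Hence $|G(z)|\leq e^{-\ell/2}|z|^6$ and $|G'(z)/G(z)|\leq C\ell/|z|^2$ there, so $G$ satisfies (\ref{small}). Write $G(z)=\sum_ih(i)(1-z)^i$. We must show that a multiple of $h$ can be added to a suitable distribution, or subtracted from it, without losing the form (\ref{model}) or the $k$-monotonicity.

\paragraph{The perturbation of $\nu$.} For $\Re\zeta>0$, let
\[
\Phi(\zeta)=\Big(\frac1\sigma-\zeta\Big)G(\sigma\zeta)=\Big(\frac1\sigma-\zeta\Big)\frac{\zeta^6}{(1+\zeta)^9}\,W(\zeta),
\]
where $W(\zeta)=e^{-\ell/(\sigma\zeta)}\big(\zeta/(\zeta+1/\sigma)\big)^k$. We have $|W|\leq1$ and
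\[
\frac{W'(\zeta)}{W(\zeta)}=\frac\ell{\sigma\zeta^2}+\frac k{\sigma\zeta(\zeta+1/\sigma)}.
\]
Since $|\zeta+1/\sigma|\geq|\zeta|$, the derivative of order $r\leq2$ of this ratio is at most $C\Theta|\zeta|^{-r-2}$ in modulus. Hence, for $0\leq r\leq3$,
\[
|W^{(r)}(\zeta)|\leq C\Theta^r\max\{1,|\zeta|^{-2r}\},\qquad|\Phi^{(r)}(\zeta)|\leq C\Theta^3(1+|\zeta|)^{-2}.
\]
We apply the Laplace inversion formula on the line $\Re\zeta=\varepsilon$, integrate by parts three times, and let $\varepsilon\downarrow0$. This shows that $\Phi$ is the Laplace transform of a real function $\varphi$ on $(0,\infty)$ with $|\varphi(x)|\leq C\Theta^3(1+x)^{-3}$.

The function $f(\lambda)=\sigma^2\varphi(\sigma\lambda)$ has Laplace transform $(1-z)G(z)$, which vanishes at $z=0$ and at $z=1$. Consequently,
\begin{equation}\label{fG}
\int(1-e^{-\lambda})f(\lambda)\,d\lambda=0,\qquad\int\frac{e^{-\lambda z}-e^{-\lambda}}{1-z}f(\lambda)\,d\lambda=G(z).
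\end{equation}
Moreover,
\begin{equation}\label{fbound}
|f|\leq C\Theta^3f_0,\qquad f_0(\lambda)=\sigma^2(1+\sigma\lambda)^{-3}.
\end{equation}

\paragraph{The perturbation of the spline weights.} Let $z\in\D$ and $|z'-z|\leq|z|^2/8$. Then $\frac34|z|\leq|z'|\leq\frac54|z|$ and $|1/z'-1/z|\leq1/6$. Hence $\Re(1/z')\geq1/3$, and
\[
|z'^{\,k}G(z')|\leq e^{-\ell/3}\big(\tfrac54|z|\big)^{2k+6}.
\]
Cauchy's estimates for the derivatives of orders $k$ and $k+2$ give, on $\D$,
\[
|\cD_kG|+|(\cD_kG)''|\leq C(k+1)^2\big(\tfrac{25}2\big)^ke^{-\ell/3}\leq\frac C{(k+1)^2}.
\]
The last step uses $\ell\geq9k$ and $25/2<e^3$. By (\ref{Dk}), it follows that
\begin{equation}\label{hbound}
m_j|\Delta^kh(j)|\leq\frac C{(j+1)^2(k+1)^2},\qquad j\in\N.
\end{equation}
For the distribution $v_2$ defined in (\ref{base}), a Beta integral gives
\begin{equation}\label{vbound}
m_j(-\Delta)^kv_2(j)=\frac{2(j+1)(k+1)}{(j+k+1)(j+k+2)(j+k+3)}\geq\frac1{3(j+1)^2(k+1)^2}.
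\end{equation}

\paragraph{The pair.} The function $f_0$ is a mixture of exponentials, and
\[
\int(1-e^{-\lambda})f_0(\lambda)\,d\lambda\leq\int\lambda f_0(\lambda)\,d\lambda=\tfrac12.
\]
Let $f_1$ be the density of intensities corresponding to $v_2$. Choose $a\in[1/2,1]$ such that $\int(1-e^{-\lambda})(f_0+af_1)\,d\lambda=1$. Let $\nu_\pm$ have the densities
\[
f_0+af_1\pm\tfrac12c\,\Theta^{-3}f,
\]
where $c$ is a small absolute constant.

By (\ref{fbound}) these densities are nonnegative, and by (\ref{fG}) they are normalized. They therefore define $p_\pm\in\M^0$, with $\Lambda_{p_+}-\Lambda_{p_-}=c\,\Theta^{-3}G$. The contribution of $f_0$ to $p_\pm$ is completely monotone. The remaining part, $av_2\pm\frac12c\,\Theta^{-3}h$, is $k$-monotone by (\ref{hbound}) and (\ref{vbound}). Hence $p_\pm\in\M^k$, and the lemma is proved.

\end{document}
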